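\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\Hreg}{\mcH_{\mathrm{reg}}}

\title{A Short Proof That Physics-Informed Neural Networks\\
and Their Finite-Difference Variants Are Ill-Posed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

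\begin{abstract}
Langer proved that the loss of a physics-informed neural network has either no minimizer or infinitely many, whether its derivatives are computed by automatic differentiation (AD-PINNs) or by finite differences (FD-PINNs). His proof distinguishes several classes of activation functions and rests on three interpolation and representation theorems for neural networks. We obtain all cases from one explicit formula and use none of these theorems. An alternating sum of neurons vanishes on every coordinate hyperplane, because its terms cancel in pairs. After an affine substitution it vanishes to the required order at all collocation points, so it can be added to any minimizer. The argument also needs fewer hypotheses: depth two suffices for ReLU, the activation need not be monotone, and its required smoothness does not grow with the number of collocation points.
\end{abstract}

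\section{Introduction}

A physics-informed neural network (PINN) \cite{LLF98,RPK19} approximates the solution of a partial differential equation (PDE) by minimizing the residual at finitely many collocation points. In an AD-PINN the residual contains the exact derivatives of the network, and in an FD-PINN it contains difference quotients.

Finitely many residuals say little about a function. Doum\`eche, Biau and Boyer \cite{DBB23} showed by examples that unregularized PINNs can overfit. Langer \cite[Theorems 3.5 and 4.4]{La26a} then established a general non-uniqueness theorem: among neural networks of fixed depth and arbitrary width, an AD-PINN or FD-PINN loss that has one minimizer has infinitely many. To prove this, one needs a nonzero \emph{neural network} $\Phi$ that vanishes at the collocation points together with all derivatives entering the loss. If arbitrary smooth functions were admitted, a bump function would do \cite[Proposition 3.2]{ACAM26}. The difficulty is to remain in the network class, whose members may all be analytic.

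In \cite{La26a} the network $\Phi$ is obtained in three ways. For smooth activations it comes from the Hermite interpolation theorem of Llanas and Lantar\'on \cite{LL07}, combined with a generic projection and Fa\`a di Bruno's formula. For AD-PINNs with ReLU activation it comes from the representation of piecewise affine functions by Arora et al.\ \cite{ABMM18}. For FD-PINNs with continuous activations it comes from an interpolation theorem in \cite{Pi99}. The sequel \cite{La26b} states the passage from $\Phi$ to non-uniqueness abstractly and applies it to further methods; its theorem on the Deep Ritz method takes $\Phi$ from the same lemmas of \cite{La26a}.

\paragraph{Contributions of this work}
Let $z_1,\dots,z_\ell$ be the collocation points, listed with repetitions, and let $p_j$ be a nonzero affine function vanishing at $z_j$. The product $p_1\cdots p_\ell$ would serve as $\Phi$ if it were a neural network. But it has the required zeros for one reason only: $t_1\cdots t_\ell$ vanishes as soon as one variable does. A neural network can have this property exactly. This observation gives the following.
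\begin{enumerate}
\item \textbf{One elementary proof for all cases.} Formula \eqref{eq:Psi} covers both cases of the AD-PINN theorem and all three cases of the FD-PINN theorem of \cite{La26a}. Besides the chain rule we use two standard facts, each proved in a few lines in the appendix.
\item \textbf{Weaker hypotheses.} Every depth $L\ge2$ is allowed. The activation may be any continuous function that is not a polynomial of degree less than $\ell$ and that has, outside a finite set, as many continuous derivatives as the loss evaluates. The degree condition is sharp.
\end{enumerate}

Several ingredients have precedents. Adding multiples of $\Phi$ to a minimizer, and gaining depth by composing with a scalar network that fixes $0$, are ideas from \cite{La26a}. Lin, Tegmark and Rolnick \cite{LTR17} use signed sums of neurons to \emph{approximate} products for smooth activations, whereas we use the exact zeros of such a sum. Eliminating points one at a time by finite differences is a classical device for ridge functions. Carvalho et al.\ \cite{CCMO24} use it to show that a nontrivial linear relation among point values, valid for all neurons, forces the activation to be a polynomial. For depth two and simple zeros, our formula is an explicit counterpart of their argument. The characterization of polynomials by differences goes back to Fr\'echet \cite{Fr09}.

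Section~\ref{sec:prelim} sets up the notation. The proof is given in Section~\ref{sec:AD} for AD-PINNs, and Section~\ref{sec:FD} obtains FD-PINNs as the case of order zero. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{La26a}.

\subsection{Problem}

Let $\Omega\subset\R^d$ be a bounded domain and $\Gamma\subseteq\partial\Omega$. The unknown $u:\overline\Omega\to\R^c$ should satisfy $\mcF(u)=0$ in $\Omega$ and $\mcB(u)=0$ on $\Gamma$, where
\[
\mcF(u)(z)=F\bigl(z,(D^\beta u(z))_{|\beta|\le r_\mcF}\bigr),
\qquad
\mcB(u)(z)=B\bigl(z,(D^\beta u(z))_{|\beta|\le r_\mcB}\bigr)
\]
with orders $r_\mcF,r_\mcB\in\N_0$ and arbitrary vector-valued functions $F$ and $B$.

Fix finite collocation sets $\Omega^h\subset\Omega$ and $\Gamma^h\subset\Gamma$, and let $Z:=\Omega^h\cup\Gamma^h$. We assume $Z\neq\emptyset$, since otherwise the losses below are zero and every network is a minimizer. Put $r_z:=r_\mcF$ for $z\in\Omega^h$ and $r_z:=r_\mcB$ for $z\in\Gamma^h$, fix an integer $r\ge\max_{z\in Z}r_z$, and set
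\begin{equation}\label{eq:ell}
\ell:=\sum_{z\in Z}(r_z+1)=|\Omega^h|(r_\mcF+1)+|\Gamma^h|(r_\mcB+1).
\end{equation}

\subsection{Neural Networks}

A neural network of depth $L$ with activation $\sigma:\R\to\R$ is a map
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1,
\]
where the $A_i$ are affine and $\sigma$ acts componentwise. Consecutive affine maps merge. Thus composition with an affine map preserves the depth, and composition with a network of depth two raises it by one.

Let $\mcH$ consist of the restrictions to $\overline\Omega$ of all depth-$L$ networks $\R^d\to\R^c$, with no bound on the widths. Let $\Hreg\subseteq\mcH$ consist of the restrictions of those networks that are $C^r$ near every point of $Z$. Both classes are vector spaces (Appendix~\ref{app:closure}), and they coincide if $\sigma\in C^r(\R)$. Minimizers are global, and we count them as functions on $\overline\Omega$, not as parameter vectors.

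Finally, we write $\Delta_\delta\sigma(a):=\sigma(a+\delta)-\sigma(a)$, so that
\begin{equation}\label{eq:diff}
\Delta_\delta^\ell\sigma(a)=\sum_{k=0}^{\ell}(-1)^{\ell-k}\binom{\ell}{k}\sigma(a+k\delta).
\end{equation}

\section{AD-PINN Framework}\label{sec:AD}

Given data $u^*$ on a set $\mcD^h\subseteq Z$, an exponent $\nu\in[1,\infty)$ and arbitrary real weights, the AD-PINN loss of $u\in\Hreg$ is
\[
\mcJ^h(u):=\alpha_\mcF\sum_{z\in\Omega^h}\omega_\mcF^z|\mcF(u)(z)|_\nu^\nu
+\alpha_\mcB\sum_{z\in\Gamma^h}\omega_\mcB^z|\mcB(u)(z)|_\nu^\nu
+\alpha_\mcD\sum_{z\in\mcD^h}\omega_\mcD^z|u(z)-u^*(z)|_\nu^\nu .
\]
All we use is that $\mcJ^h(u)$ is determined by the values $D^\beta u(z)$ with $z\in Z$ and $|\beta|\le r_z$.

\subsection{Non-uniqueness of Minimizers}

The case $\ell=2$ already shows the idea.

\begin{example}
Whatever $\sigma$ and $a$ are, the network
\[
\sigma(a+t_1+t_2)-\sigma(a+t_1)-\sigma(a+t_2)+\sigma(a)
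\]
vanishes if $t_1=0$ or $t_2=0$. In one dimension, substituting $t_1=x-z_1$ and $t_2=x-z_2$ gives a network with zeros at $z_1$ and $z_2$. If $z_1=z_2$ and $\sigma$ is $C^1$ near $a$, its derivative vanishes there too.
\end{example}

\begin{theorem}[Non-uniqueness for AD-PINNs]\label{thm:AD}
Let $L\ge2$. Suppose that $\sigma\in C(\R)$ is $C^r$ outside a finite set $K$ and is not a polynomial of degree less than $\ell$. Then for all $z_0\in\Omega\setminus Z$ and $v\in\R^c$ there is a $\Phi\in\Hreg$ with
\begin{equation}\label{eq:null}
\Phi(z_0)=v
\qquad\text{and}\qquad
D^\beta\Phi(z)=0\quad\text{for all }z\in Z,\ |\beta|\le r_z .
\end{equation}
Consequently, if $\mcJ^h$ has a minimizer in $\Hreg$, then it has infinitely many.
\end{theorem}

\begin{proof}
List the points of $Z$ as $z_1,\dots,z_\ell$, with each $z$ occurring $r_z+1$ times. Choose an affine map $P=(p_1,\dots,p_\ell):\R^d\to\R^\ell$ with $p_j(z_j)=0$ and $p_j(z_0)=1$, for instance $p_j(x)=(x-z_j)\cdot(z_0-z_j)/|z_0-z_j|_2^2$.

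\emph{Step 1: a network that vanishes on the coordinate hyperplanes.}
Since $\sigma$ is not a polynomial of degree less than $\ell$, there are $a$ and $\delta$ with $\Delta_\delta^\ell\sigma(a)\ne0$ (Lemma~\ref{lem:frechet}). Since $\sigma$ is not constant, there are $b\notin K$ and $b'$ with $\sigma(b')\neq\sigma(b)$. For $t\in\R^\ell$ and $s\in\R$ define the depth-two networks
\begin{equation}\label{eq:Psi}
\Psi_2(t):=\frac{1}{\Delta_\delta^\ell\sigma(a)}\sum_{S\subseteq\{1,\dots,\ell\}}(-1)^{\ell-|S|}\,
\sigma\Bigl(a+\delta\sum_{j\in S}t_j\Bigr),
\qquad
g(s):=\frac{\sigma\bigl(b+s(b'-b)\bigr)-\sigma(b)}{\sigma(b')-\sigma(b)} .
\end{equation}
If $t_j=0$, the terms for $S$ and $S\cup\{j\}$, where $j\notin S$, cancel, so $\Psi_2(t)=0$. By \eqref{eq:diff}, $\Psi_2(1,\dots,1)=1$. As $g$ fixes $0$ and $1$, the depth-$L$ network $\Psi:=g\circ\dots\circ g\circ\Psi_2$, with $L-2$ copies of $g$, also satisfies
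\begin{equation}\label{eq:product}
\Psi(t)=0\quad\text{whenever some }t_j=0,\qquad \Psi(1,\dots,1)=1 .
\end{equation}
The condition $\Delta_\delta^\ell\sigma(a)\ne0$ is open in $a$. We may therefore choose $a$ so that the finitely many numbers $a+\delta\sum_{j\in S}p_j(z)$, $z\in Z$, avoid $K$. At an input $P(z)$ with $z\in Z$, the first layer then evaluates $\sigma$ outside $K$, and the later layers evaluate it at $b\notin K$ because $\Psi_2(P(z))=0$. Hence $\Psi$ is $C^r$ near $P(z)$, and
\[
\Phi(x):=\Psi(P(x))\,v
\]
defines an element of $\Hreg$ with $\Phi(z_0)=v$.

\emph{Step 2: the derivatives vanish.}
Let $z\in Z$ and $\gamma\in\N_0^\ell$ with $|\gamma|\le r_z$. Among the $r_z+1$ indices $j$ with $z_j=z$, at least one has $\gamma_j=0$. Then $D^\gamma$ differentiates only along the hyperplane $\{t_j=0\}$. This hyperplane contains $P(z)$, and $\Psi$ vanishes on it by \eqref{eq:product}. Hence $D^\gamma\Psi(P(z))=0$. Since $P$ is affine, $D^\beta(\Psi\circ P)(z)$ is a linear combination of the numbers $D^\gamma\Psi(P(z))$ with $|\gamma|=|\beta|$. This proves \eqref{eq:null}.

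\emph{Step 3: a line of minimizers.}
Take $v\ne0$ and let $\hat u\in\Hreg$ be a minimizer. The functions $\hat u+\lambda\Phi$, $\lambda\in\R$, lie in $\Hreg$. By \eqref{eq:null} they all have the same loss and take different values at $z_0$.
\end{proof}

Langer's statement is a special case.

\begin{corollary}[{\cite[Theorem 3.5]{La26a}}]\label{cor:AD}
In each of the following classes, $\mcJ^h$ has either no minimizer or infinitely many:
\begin{enumerate}[(i)]
\item $\Hreg$ with $r=\max(r_\mcF,r_\mcB)$, where $\sigma(s)=\max\{0,s\}$ is the ReLU and $L\ge\lceil\log_2(d+1)\rceil+1$;
\item $\mcH$ with $L\ge2$, where $\sigma\in C^\ell(\R)$, the derivatives $\sigma^{(0)},\dots,\sigma^{(\ell)}$ are all nonzero at some point, and $\sigma$ is strictly monotone if $L>2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $L\ge2$, and $\sigma$ is not a polynomial and is smooth outside $K=\{0\}$. In (ii), $\sigma^{(\ell)}\not\equiv0$ excludes polynomials of degree less than $\ell$; we take $K=\emptyset$ and $r=\max_z r_z<\ell$, so that $\Hreg=\mcH$. In both cases Theorem~\ref{thm:AD} applies.
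\end{proof}

\subsection{Consequences and Sharpness}

The next two remarks show that the shorter proof retains the additional information obtained in \cite[Remarks 3.7 and A.6]{La26a}.

\begin{remark}[Distance to the solution]
For $v\neq0$ the function $\Phi$ is continuous and nonzero at $z_0\in\Omega$, so $\|\Phi\|_{L^\nu(\Omega)}>0$. The line $\hat u+\lambda\Phi$ is thus unbounded in $L^\nu(\Omega)$ and contains minimizers arbitrarily far from any given solution of the PDE.
\end{remark}

\begin{remark}[Width]
The sum in \eqref{eq:Psi} has $2^\ell$ neurons, but $\ell+1$ of them suffice. Choose $w\in\R^d$ with $w\cdot(z_0-z)\ne0$ for all $z\in Z$, and use $p_j(x)=w\cdot(x-z_j)/\bigl(w\cdot(z_0-z_j)\bigr)$ in the proof. Then $\Psi_2(P(x))=\psi(w\cdot x)$, where $\psi$ is a linear combination of univariate neurons, each $C^r$ near the points $w\cdot z$, $z\in Z$. The case $L=2$ of the proof gives
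\[
\psi(w\cdot z_0)=1,\qquad \psi^{(k)}(w\cdot z)=0\quad\text{for }z\in Z,\ 0\le k\le r_z .
\]
This is a solvable system of $\ell+1$ linear equations for the coefficients of the neurons. Selecting a basis among its columns yields a solution with at most $\ell+1$ nonzero coefficients. Composition with $g$ preserves the equations by the chain rule. Hence $\Phi$ can be taken with at most $\ell+1$ neurons in the first hidden layer and one in each further hidden layer.
\end{remark}

\begin{remark}[The degree condition is sharp]
Let $d=c=1$ and $L=2$, and let $\sigma$ be a polynomial of degree less than $\ell$. Then so is every $u\in\mcH$. Take $\mcF(u)=(u,u',\dots,u^{(r_\mcF)})$, $\mcB(u)=(u,u',\dots,u^{(r_\mcB)})$, $\mcD^h=\emptyset$ and positive weights. If $\mcJ^h(u)=0$, then $u$ has $\ell$ zeros counted with multiplicity. Therefore $u=0$ is the only minimizer.
\end{remark}

\section{FD-PINN Framework}\label{sec:FD}

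The FD-PINN loss $\mcJ_\theta$ is obtained from $\mcJ^h$ by replacing $\mcF$ and $\mcB$ with finite-difference operators on the grid $Z$. It is defined on all of $\mcH$ and, for any stencil, depends only on the grid values $(u(z))_{z\in Z}$.

\begin{theorem}[Non-uniqueness for FD-PINNs]\label{thm:FD}
Let $L\ge2$, and suppose that $\sigma\in C(\R)$ is not a polynomial of degree less than $|Z|$. If $\mcJ_\theta$ has a minimizer in $\mcH$, then it has infinitely many with the same grid values.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:AD} with $r=r_\mcF=r_\mcB=0$ and $K=\emptyset$, so that $\ell=|Z|$ by \eqref{eq:ell}. It gives a nonzero $\Phi\in\mcH$ that vanishes on $Z$. Adding multiples of $\Phi$ to a minimizer changes neither its grid values nor its loss.
\end{proof}

\begin{remark}
This contains \cite[Theorem 4.4]{La26a}. There $L\ge 2$, and $\sigma$ is (i) the ReLU, (ii) continuous and non-polynomial, or (iii) of class $C^{|Z|}$ with all derivatives of order $0,\dots,|Z|$ nonzero at some point; in (ii) and (iii) it is also strictly monotone if $L>2$. In each case $\sigma$ is continuous and is not a polynomial of degree less than $|Z|$.
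\end{remark}

\section{Conclusion}\label{sec:conclusion}

Non-uniqueness for AD-PINNs and FD-PINNs follows from the pairwise cancellation in \eqref{eq:Psi} and from the fact that a derivative of order $m$ cannot involve $m+1$ different variables. No approximation or interpolation theory for neural networks is needed. The proof also covers cases outside the hypotheses of \cite{La26a}, such as AD-PINNs with shallow ReLU networks in any dimension or with ELU activation, and deep networks with the non-monotone activations $\sin$ and GELU. Since the form of the loss plays no role, the choice $r_\mcF=1$, $r_\mcB=0$ gives the Deep Ritz result \cite[Theorem 3.3]{La26b} as well. As in \cite{La26a}, the network must be allowed to grow wider, and we make no claim about losses that bound or penalize the parameters.

\appendix
\section{Auxiliary Results}

Both facts below are standard. We prove them to keep the paper self-contained.

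\subsection{Linear Combinations of Neural Networks}\label{app:closure}

Given two networks of depth $L\ge2$, stack their first affine maps and let their later hidden layers act side by side through block-diagonal matrices. The last hidden layer then contains the last hidden layers of both networks, and any linear combination of the two outputs is an affine function of it. Thus $\mcH$ is a vector space. So is $\Hreg$, because linear combinations of functions that are $C^r$ near $Z$ are $C^r$ near $Z$.

\subsection{Finite Differences and Polynomials}

\begin{lemma}[cf.\ Fr\'echet \cite{Fr09}]\label{lem:frechet}
Let $\ell\ge1$ and $\sigma\in C(\R)$. If $\Delta_\delta^\ell\sigma\equiv0$ for every $\delta>0$, then $\sigma$ is a polynomial of degree less than $\ell$.
\end{lemma}

\begin{proof}
For $n\in\N$ let $q_n$ be the polynomial of degree less than $\ell$ that agrees with $\sigma$ at $0,\frac1n,\dots,\frac{\ell-1}{n}$. Taking a difference lowers the degree of a polynomial, so $\Delta_{1/n}^\ell(\sigma-q_n)\equiv0$. By \eqref{eq:diff}, if $\sigma-q_n$ vanishes at $\ell$ consecutive points of $\frac1n\Z$, then it vanishes at the next point on either side. Hence $\sigma=q_n$ on $\frac1n\Z$. In particular $q_n=q_1$ on $\Z$, so $q_n=q_1$ for all $n$. Thus $\sigma=q_1$ on $\Q$, and on $\R$ by continuity.
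\end{proof}

\end{document}
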